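# Gradient Descent with Polyak's Momentum Minimizes Sharpness in a Single Catapult

Claude

*Autonomous unpublished manuscript*

**Abstract.** Just above its stability threshold, gradient descent with Polyak's momentum goes through a catapult that ends, in experiments, at a surprisingly flat minimum. We determine where it ends. Consider an analytic loss with a nondegenerate manifold of minima and a simple top Hessian eigenvalue. Let the momentum $\beta$ tend to one, with the threshold exceeded by $\kappa(1-\beta)^{4/5}$. For almost every starting minimum and $\kappa$, we prove that the whole trajectory converges to the solution of an explicit second-order equation on the manifold. The loss tends to zero uniformly, yet the iterates travel a distance of order one. For large $\kappa$, one catapult approximately minimizes the sharpness, with a small random perturbation used to avoid saddles. In linear diagonal networks with non-centered Gaussian data, this yields sparse recovery from interpolating solutions of arbitrary scale.

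## 1 Introduction

Momentum affects which minimum an optimizer selects as well as how fast it gets there. We study Polyak's heavy-ball method (PHB),
$$\theta_{t+1}=\theta_t-\eta\nabla L(\theta_t)+\beta(\theta_t-\theta_{t-1}).\tag{1}$$
A minimum is unstable for (1) when its *sharpness* $S=\lambda_{\max}(\nabla^2L)$ exceeds the *maximum stable sharpness* (MSS) $2(1+\beta)/\eta$. Near such a minimum one observes a *catapult* (Lewkowycz et al., 2020): the loss spikes, the sharpness falls, and the iterates settle elsewhere.

Phunyaphibarn et al. (2023) discovered that momentum makes catapults much larger. In their experiments, gradient descent (GD) stops just under the MSS, while PHB lands far below it. In linear diagonal networks, one PHB catapult takes the test loss almost to zero. They conjectured that momentum prolongs the self-stabilization of Damian et al. (2023). Their theorem for PHB treats a two-parameter model and bounds the drop in terms of the trajectory itself. This leaves open the question of implicit bias: *which minimum does a large catapult select, and why does it generalize?*

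**Contributions.** We answer this question in a high-momentum limit.

- We derive the path of a large catapult for general losses and prove that PHB follows it for all time. No non-resonance condition is assumed (Section 2).
- We show that a strong catapult ends near the flattest minimum if the sharpness has no other critical points. If the other critical points are isolated strict saddles or local minimizers, a slightly perturbed PHB ends near a local minimizer (Section 3).
- For linear diagonal networks, we identify the selected predictor as the solution of a convex program, independent of the starting scale, and show that it recovers a sparse ground truth (Section 4).

## 2 The Path of a Large Catapult

### 2.1 Motivating Example: A Hyperbola of Minima

For $L(u,v)=\frac12(u^2-v^2-1)^2$, the minima with $u>0$ form a curve on which $S=8v^2+4$. Phunyaphibarn et al. (2023) start PHB near a point of sharpness about $200$. With $\beta=0.99$, a single catapult carries it past the flattest point $(1,0)$, where $S=4$. A Taylor expansion at the starting point cannot describe such a path. We need a theory that is valid along the entire manifold of minima.

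### 2.2 General Losses

Let $M=\{L=0\}$. Gradients and critical points of $S$ are always taken on $M$.

**Assumption 1.** The loss $L\ge0$ is real-analytic, and $K$ is a compact connected component of $\{z\in M:S(z)\le S_0\}$. Moreover:

1. Near $K$, $M$ is a manifold of dimension $m\geq 1$ and $\ker\nabla^2L(z)=T_zM$.
2. On $K$, the top Hessian eigenvalue is simple, with unit eigenvector $e(z)$.
3. The set $\Sigma=K\cap\{S=S_0\}$ is nonempty, and $\nabla S\ne0$ on it.

We write $K^\circ=K\setminus\Sigma$ and $\gamma=1-\beta$.

**Setting.** As in the analysis of Phunyaphibarn et al. (2023), we use a constant learning rate and start at rest near a slightly unstable minimum. Fix $z_0\in\Sigma$, $\kappa>0$, and a vector $\xi$ with $\langle\xi,e(z_0)\rangle\neq0$. Set
$$\epsilon=\kappa\gamma^{4/5},\qquad \eta S_0=2(1+\beta)+\epsilon,\qquad\theta_{-1}=\theta_0=z_0+\epsilon^2\xi .$$
Define
$$\omega(z)=2\arcsin\sqrt{S(z)/S_0},\qquad g=\frac{16|\nabla S(z_0)|^2}{S_0^2},\qquad A=\frac{J_*\kappa^{5/2}}{g},$$
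where $J_*\in(0,\infty)$ is a universal constant defined in Appendix B.4. With $D$ the covariant time derivative on $M$, the *catapult equation* is
$$Dz'+z'=-Ae^{-s}\,\nabla\omega(z),\qquad z(0)=z_0,\quad z'(0)=0.\tag{2}$$
The force is singular on $\Sigma$, so the initial conditions are limits as $s\downarrow0$.

**Theorem 2.1.** *Under Assumption 1, equation (2) has a unique solution with $z(s)\in K^\circ$ for $s>0$, and $z(\infty)=\lim_{s\to\infty} z(s)$ exists. For almost every $(z_0,\kappa)\in\Sigma\times(0,\infty)$, the iterates converge to some $\theta_\infty\in M$ whenever $\beta$ is close to one, and as $\beta\to1$,*
$$\sup_{t\ge0}|\theta_t-z(\gamma t)|\to0,\qquad\sup_{t\ge0}L(\theta_t)=O(\epsilon^2).$$

*Proof sketch.* Below the MSS, the iterates oscillate along $e$ with frequency $\omega$. The *action* of this oscillation, its mean square times $\sin\omega$, shrinks by a factor $\beta$ per step however far the sharpness has fallen. The mean force along $M$ is the action times $-\nabla\omega$. The spike has amplitude of order $\epsilon$ and ends with $\sin\omega$ of order $\sqrt\epsilon$. It thus creates an action of order $\epsilon^{5/2}$, which over $1/\gamma$ steps causes a displacement of order $\epsilon^{5/2}/\gamma^2\asymp1$.

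There are two main difficulties. Averaging degenerates at the MSS, where the catapult begins. Later, the path crosses resonances, where it could be captured. We exclude capture using the symplectic geometry of the family of solutions of (2). The full proof is in Appendix B. ∎

Theorem 2.1 makes the prolongation hypothesis precise. The spike has time scale $\gamma^{-2/5}$, but its oscillation survives on the scale $\gamma^{-1}$. In the limit, the entire displacement occurs after the sharpness has returned below the MSS.

## 3 Why the Flattest Minimum? Because Friction Acts Slowly

Put $R=2\sqrt A$ and $\tau=R(1-e^{-s/2})$. With dots and $D$ now referring to $\tau$, equation (2) becomes
$$D\dot z+\frac{\dot z}{R-\tau}+\nabla\omega(z)=0,\qquad0<\tau<R.\tag{3}$$
The potential $\omega$ is an increasing function of $S$. Thus

> *a large catapult is a heavy-ball flow on the sharpness, run for a time proportional to $\kappa^{5/4}$.*

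The proofs for this section are in Appendix C.

**Theorem 3.1.** *Under Assumption 1, let $S_1$ be the largest critical value of $S$ on $K$. For every $\vartheta>0$ there is $\kappa_0$ such that $S(z(\infty))\le S_1+\vartheta$ for all $z_0\in\Sigma$ and $\kappa\ge\kappa_0$. In particular, if all critical points minimize $S$ on $K$, then for almost every such $(z_0,\kappa)$,*
$$\lim_{\beta\to1}S(\theta_\infty)\le\min_KS+\vartheta .$$

On the hyperbola, a strong catapult therefore ends near $(1,0)$, however sharp the starting point is.

To avoid saddles of $S$, we perturb the update, in the spirit of Jin et al. (2018). Fix $\delta>0$. Draw $s_*\in[1,2]$, $\ell\in[\delta,2\delta]$, and vectors $\xi_1,\xi_2$ in the unit ball, independently and uniformly. Starting at step $\lceil s_*/\gamma\rceil$, *nudged PHB* adds $\delta\epsilon^{5/2}\xi_1$ to (1) for $\lceil\ell\epsilon^{-5/4}\rceil$ steps, and then adds $\delta\epsilon^{5/2}\xi_2$ for as many steps. The nudges have size $O(\gamma^2)$ and their directions are independent of $L$.

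**Theorem 3.2.** *Under Assumption 1, suppose that $S$ has finitely many critical points on $K$, and that each is a local minimizer or has a negative Hessian eigenvalue. For every sufficiently small $\delta>0$ and every $\vartheta>0$, there is $\kappa_0$ with the following property. For almost every $(z_0,\kappa)$ with $\kappa\ge\kappa_0$, the limit $\lim_{\beta\to1}\theta_\infty$ of nudged PHB exists almost surely. With probability at least $1-\vartheta$, it lies within $\vartheta$ of a local minimizer of $S$.*

**Comparisons to Prior Works.** For GD on a scalar ReLU network, Phunyaphibarn et al. (2023) prove that the drop vanishes with $\epsilon$. Here $\epsilon$ also vanishes, but the drop can be nearly maximal. Regis and Chewi (2026) derive continuous-time models of PHB at the edge of stability and validate them experimentally. Those models describe period-two oscillations, whereas (2) follows a frequency that moves far from $\pi$. Caporali et al. (2026) prove convergence to a local minimizer of sharpness for an adaptive step size that keeps GD at the threshold. In our results the learning rate is constant, and the threshold is exceeded only at the start.

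## 4 Sparse Recovery in Linear Diagonal Networks

Let $X\in\mathbb R^{n\times d}$, with $n\le d$, have columns $x_1,\dots,x_d$. Consider
$$L(u,v)=\tfrac1{2n}|Xw-y|^2,\qquad w=u\odot u-v\odot v .$$
On $M$ we have $S=\frac4n\Phi(u\odot u+v\odot v)$, where $\Phi(\rho)=\lambda_{\max}\big(\sum_i\rho_ix_ix_i^\top\big)$. Inside $\Phi$, absolute values are taken entrywise.

**Theorem 4.1.** *(a) For almost every $(X,y)$ with $\langle x_i,x_j\rangle>0$ for all $i,j$, the convex program*
$$\hat w=\arg\min\{\Phi(|w|):Xw=y\}$$
*has a unique solution. The hypotheses of Theorem 3.2 hold for every noncritical level $S_0>\min_M S$ and every component $K$, and all local minimizers of $S$ have predictor $\hat w$.*

*(b) Let the rows of $X$ be independent $\mathcal N(\mu\mathbf 1,\sigma^2I)$ with $\mu,\sigma\neq0$. Let $y=Xw_\star+\zeta$, where $w_\star\ne0$ is $k$-sparse and the noise $\zeta$ is independent of $X$ and has a density. There are $C,c>0$, depending only on $\mu,\sigma$, such that if $Ck\log d\le n\le d/2$, then with probability at least $1-Ce^{-cn}$ part (a) applies and*
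$$\|\hat w-w_\star\|_1\le C\|\zeta\|_2 .$$

The proof is in Appendix D. Part (b) uses the input distribution of Phunyaphibarn et al. (2023), with arbitrarily small label noise. Gradient flow favors sparse solutions only at small initialization (Woodworth et al., 2020). By Theorems 3.2 and 4.1, one strong nudged catapult takes almost any interpolator, however large its weights, close to $w_\star$ with high probability.

## 5 Conclusion and Future Work

We identified the limiting dynamics of a large catapult and showed that its implicit bias is sharpness minimization. For linear diagonal networks with non-centered data, this bias recovers sparse signals.

**Future Work.** Our limits are taken in order, first $\beta\to1$ and then $\kappa\to\infty$, and we give no rates. The theorems therefore do not cover experiments at $\beta=0.9$ with linear warmup. We also leave open multiple top eigenvalues, singular sets of minima (which arise for noiseless sparse labels), and whether the nudge can be dispensed with.

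## A Related Works

**Catapults and the Edge of Stability.** Cohen et al. (2021) documented training at the MSS, and Damian et al. (2023) identified the cubic force that lowers the sharpness there. Hofmann (2026) studies the minimum selected by GD near the threshold in a two-factor model. MacDonald and Vidal (2026) analyze large-step GD near a manifold of flat minima. Andreyev et al. (2026) study stability thresholds for momentum with minibatches.

**Implicit Sharpness Reduction.** Label noise (Li et al., 2022) and normalization (Arora et al., 2022) sustain fluctuations that produce first-order flows on $M$. For diagonal networks, Nacson et al. (2022) relate sharpness to the $\ell_1$ norm on non-centered data, which is the idea behind Theorem 4.1(b). On other data, large steps can hinder sparse recovery (Even et al., 2023; Sanyal et al., 2026).

**Adiabatic Invariants.** The effective potential "action times frequency" is classical for strongly constrained motion (Rubin and Ungar, 1957; Bornemann, 1998). At $\beta=1$, (1) is the Störmer–Verlet method, for which Hairer and Lubich (2016) prove near-conservation of a modified action under step size restrictions. Our averaging and WKB computations follow this tradition. Classical results on passage through resonances allow exceptional sets of small phase-space volume (Arnold et al., 2006, Chapter 6). They do not suffice here, since the limiting catapults form a null set.

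## B Missing Proofs for Section 2

Let $z_t$ be the nearest point of $M$ to $\theta_t$, and let $v_t=z_t-z_{t-1}$. Take a local smooth orthonormal frame $N(z)$ of the normal space, with first column $e(z)$. Write
$$\theta_t=z_t+N(z_t)w_t,\qquad w_t=(x_t,y_t),\qquad H:=\eta N^\top\nabla^2L\,N=\operatorname{diag}(\lambda,\Lambda),$$
with $x_t$ scalar. As $\beta\to1$, $\lambda=\eta S$ tends to $4S/S_0=2-2\cos\omega$. When no iterates are involved, $\lambda$ and $H$ denote their limits, so that $\nabla\omega=\nabla\lambda/(2\sin\omega)$ and $g=|\nabla\lambda(z_0)|^2$.

The tangential part of $\Theta:=\eta\nabla^3L[e,e]$ is $\nabla\lambda$. Expanding $\nabla L$ at $z_t$ and projecting (1) on the normal and tangent spaces at $z_t$ gives
$$\begin{aligned}w_{t+1}-(1+\beta-H)w_t+\beta w_{t-1}&=-\tfrac12x_t^2N^\top\Theta+E_t,\\ v_{t+1}-\beta v_t&=-\tfrac12x_t^2\nabla\lambda+E_t',\end{aligned}\tag{4}$$
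$$|E_t|+|E_t'|=O(|v|^2+|w||v|+|w||y|+|w|^3).\tag{5}$$
Sizes in (5) are maximized over the adjacent times. The first term is the normal part of $v_{t+1}-\beta v_t$. The second comes from $N(z_{t\pm1})-N(z_t)$, and the others come from the Taylor expansion.

Define frequencies with spectra in $(0,\pi)$ by $2\sqrt\beta\cos\omega_t=1+\beta-\lambda(z_t)$ and $2\sqrt\beta\cos\Omega_t=1+\beta-\Lambda(z_t)$. For $\beta$ near one, $\omega_t$ is defined on compact subsets of $K^\circ$. The spectrum of $\Omega_t$ stays away from $0$ and $\pi$ on a neighborhood of all of $K$. Put
$$p_t=\frac{v_t}\gamma,\qquad a_t=\frac{x_t-\sqrt\beta e^{-i\omega_t}x_{t-1}}{\gamma\sqrt{2\sin\omega_t}},\qquad b_t=\frac{y_t-\sqrt\beta e^{-i\Omega_t}y_{t-1}}{\gamma}.$$
With frozen coefficients, the linear part of (4) multiplies $p,a,b$ by $\beta$, $\sqrt\beta e^{i\omega}$, $\sqrt\beta e^{i\Omega}$, respectively.

Finally, write the eigenvalues of the limiting $H$ as $2-2\cos\omega^{(j)}$, with $\omega^{(1)}=\omega$. The *resonant set* is
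$$\Gamma=\{z\in K^\circ:2\omega+\omega^{(j)}=2\pi\text{ for some }j\geq1\}.$$
It avoids a neighborhood of $\Sigma$ and is compact.

### B.1 Proof of Theorem 2.1

We use four lemmas, proved below. In the first, we shift time so that the solution starts at $s_0=-\log A$. All solutions then satisfy the same equation $Dz'+z'=-e^{-s}\nabla\omega$, and they are indexed by the $m$-dimensional parameter $\alpha=(z_0,s_0)$.

**Lemma B.1.** *The solution of (2) exists, is unique, and converges to a point of $K^\circ$ with $z'\to0$. It is analytic in $(s,\alpha)$ for $s>s_0$. For fixed $s$, the map $\alpha\mapsto(z,e^sz')$ is a Lagrangian immersion into $T^*M$.*

**Lemma B.2.** *For almost every $\alpha$, at every time $s$ after the start, $\operatorname{dist}(z(s+\sigma),\Gamma)/\sigma^3\to\infty$ as $\sigma\downarrow0$.*

**Lemma B.3.** *There are $\bar s\in(0,1)$ and $C$ such that, uniformly for $s=\gamma t\le\bar s$, we have $|w_t|=O(\epsilon)$ and $|z_t-z_0|\le Cs^{4/3}+o(1)$. Uniformly on compact subsets of $(0,\bar s]$, and up to errors $o(1)$,*
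$$\pi-\omega(z_t)\ge s^{2/3}/C,\quad|p_t|\le Cs^{1/3},\quad|b_t|\le Cs,\quad\big||a_t|^2-A\big|\le Cs^{2/3}.$$

**Lemma B.4.** *Suppose that, on an interval of times $s=\gamma t$, $z_t$ stays in a fixed compact subset of $K^\circ$ and $p_t,a_t,b_t$ stay bounded. Then $(z_t,p_t,|a_t|^2,|b_t|)$ has increments $O(\gamma)$. Each subsequential uniform limit $(z,p,I,B)$ satisfies $z'=p$ and, almost everywhere,*
$$\begin{gathered}B'\le C_0\big(|p|+B+\sqrt{I/\sin\omega}\big)B+C\mathbf 1_\Gamma(z),\\|I'+I|\le C(B+\mathbf 1_\Gamma(z)),\qquad|Dp+p+I\nabla\omega|\le CB,\end{gathered}\tag{6}$$
*where $C_0$ depends only on $L$ and $K$.*

Write $\bar z$ for the solution of (2), and assume the conclusion of Lemma B.2.

**Start.** Shrink $\bar s$ so that the iterates in Lemma B.3 stay away from $\Gamma$, and take any subsequential limit on $(0,\bar s]$. It satisfies $B'\le Cs^{-1/3}B$ and $B(0+)=0$, so $B=0$. Then $I=Ae^{-s}$, and $z=\bar z$ by uniqueness.

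**Continuation.** Let $s_1$ be the supremum of the times up to which $(z_t,p_t,|a_t|^2,|b_t|)$ converges locally uniformly to $(\bar z,\bar z',Ae^{-s},0)$. Suppose that $s_1<\infty$. By the bound on the increments, Lemma B.4 applies on a neighborhood of $s_1$. For any subsequential limit, Gronwall's inequality and (6) give, at time $s=s_1+\sigma$,
$$B+|I-Ae^{-s}|\le C\sigma,\qquad|z-\bar z|\le C\sigma^3 .$$
By Lemma B.2, $z(s_1+\sigma)\notin\Gamma$ for $0<\sigma\le\sigma_0$, where $\sigma_0$ does not depend on the subsequence. The indicators in (6) thus vanish there, and the limit equals $(\bar z,\bar z',Ae^{-s},0)$ up to $s_1+\sigma_0$. This contradicts the definition of $s_1$.

**Landing.** Let $\varrho_t=|p_t|+|a_t|+|b_t|$. In a fixed neighborhood of $\bar z(\infty)$, and for $\varrho_t\le1$, (4) and (5) give $\varrho_{t+1}\le\sqrt\beta\varrho_t+C\gamma\varrho_t^2$. At a large fixed time $s$, and for $\beta$ near one, $\varrho_t$ and $|z_t-\bar z(\infty)|$ are arbitrarily small. From then on $\varrho$ contracts by $1-\gamma/4$ per step, and $z$ moves by at most $4\varrho_t$ in total. This proves convergence of the iterates and uniform tracking. Finally, $L(\theta_t)=O(|w_t|^2)$, and $|w_t|=O(\gamma)$ after time $\bar s$. ∎

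### B.2 Proof of Lemma B.1

Near $K$, the manifold $M$ is analytic, being locally cut out by the normal components of $\nabla L$. The simple eigenvalue $\lambda$ is analytic on it. Set $p=z'$, $\rho=\sqrt{4-\lambda}$ and $ds=\rho\,d\sigma$. The equation becomes
$$z_\sigma=\rho p,\qquad D_\sigma p=-\rho p-\frac{e^{-s}\nabla\lambda}{\sqrt{4-\rho^2}},\qquad\rho_\sigma=-\tfrac12\langle\nabla\lambda,p\rangle,\qquad s_\sigma=\rho .$$
This system is analytic across $\rho=0$ and conserves $\rho^2+\lambda$. Its solution from $(z_0,0,0,s_0)$ has $\rho\sim Ag\sigma^2/8$, so it enters $K^\circ$. Conversely, along any solution of (2), the bounded quantity $\langle p,\nabla\lambda(z_0)\rangle$ initially has derivative at most $-c/\rho$. Hence $\int ds/\rho$ converges at the start, and uniqueness follows from that of the regularized system.

The energy $\mathcal E=\frac12e^s|p|^2+\omega$ starts at $\pi$ and satisfies $\mathcal E'=-\frac12e^s|p|^2$. So the solution never returns to $\Sigma$, and $|p|^2\le2\pi e^{-s}$. This gives global existence and convergence.

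The initial points form an embedded manifold transverse to the regularized vector field, which gives the immersion property. With $P=e^sp$, the equation is Hamiltonian for $\mathcal H=\mathcal E-\pi=\frac12e^{-s}|P|^2-2\arcsin(\rho/2)$. Pull back the closed form $dP\wedge dz-d\mathcal H\wedge ds$ to the variables $(\sigma,\alpha)$. It is smooth up to $\sigma=0$ and has $\partial_\sigma$ in its kernel, so it is independent of $\sigma$. It vanishes because $P=0$ and $\mathcal H=0$ at $\sigma=0$. Restricting to fixed $s$ gives the Lagrangian property. ∎

### B.3 Proof of Lemma B.2

The set $\Gamma$ is the zero set in $K^\circ$ of the analytic function $F=\det(H-\lambda(4-\lambda))$. Since $K^\circ$ is connected and $F\neq0$ near $\Sigma$, $F$ vanishes to finite order everywhere.

We use two facts about sets and functions definable from analytic functions restricted to compact boxes (van den Dries and Miller, 1996). Definable functions of one variable have one-sided limits, possibly infinite. Definable sets with empty interior have measure zero.

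**Reduction.** Apply the implicit function theorem to the $s$-derivatives of $F(z(s,\alpha))$. This covers its zeros of finite order in $s$ by countably many analytic graphs $s=s_i(\alpha)$, $i\ge1$, over compact boxes. We add the rational constants to the list, to cover paths that lie in $\Gamma$ on an interval. By the first fact, every $\alpha$ violating the lemma belongs to one of the definable sets
$$G_{ij}=\{\alpha:\operatorname{dist}(z(s_i(\alpha)+\sigma,\alpha),\Gamma)\le j\sigma^3\text{ for }0\le\sigma\le1/j\}.$$
By the second, it suffices to show that $G_{ij}$ has no interior point $\alpha_0$.

**The paths spread out.** Suppose that it has one, and let $\hat s=s_i(\alpha_0)$. In normal coordinates at $z(\hat s,\alpha_0)$, put $Z=\partial_\alpha z$ and $V=\partial_\alpha z'$, evaluated at $(\hat s,\alpha_0)$. By Lemma B.1, $Z^\top V$ is symmetric and $\ker Z\cap\ker V=0$. Hence $V$ maps $\ker Z$ isomorphically onto $(\operatorname{ran}Z)^\perp$.

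The derivative of $\Psi=z(\hat s+\sigma,\cdot)$ at $\alpha_0$ is $Z+\sigma V+O(\sigma^2)$, so its inverse has norm $O(1/\sigma)$. The second derivatives of $\Psi$ are bounded. By the inverse function theorem, the image of the ball of radius $c\sigma$ about $\alpha_0$ contains a ball of radius $\varrho=c'\sigma^2$. For small $c$, we have $\hat s+\sigma-s_i(\alpha)\in[0,2\sigma]$ on the first ball. Thus the second ball lies within $O(\sigma^3)$ of $\Gamma$.

**Contradiction.** Let $k$ be the order of vanishing of $F$ at $z(\hat s,\alpha_0)$, and rescale the second ball to the unit ball. On the doubled ball, $F$ is a polynomial of degree at most $k$ and norm $\mathcal N\ge c\varrho^k$, up to a $C^1$ error $O(\varrho^{k+1})$. By equivalence of norms, $F/\mathcal N$ has a bounded Lipschitz constant, and its maximum modulus on the unit ball is bounded below. Yet every point of the unit ball is within $O(\sigma)$ of a zero. This is impossible for small $\sigma$. ∎

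### B.4 Proof of Lemma B.3

Constants may depend on $L,z_0,\kappa,\xi$. Note that $\gamma\asymp\epsilon^{5/4}$. Let $G=\nabla\lambda(z_0)$. We also write $g$ for $|G|^2$, which tends to $g$, and $\Delta^2$ for the centered second difference.

**Step 1: A reduced system.** Let $(\tilde x,\tilde y)=w+\frac12x^2H^{-1}N^\top\Theta$, and define $\tilde b$ from $\tilde y$ as $b$ is defined from $y$. Put
$$q_t=\frac{(-1)^t\tilde x_t}{\gamma},\quad\mu_t=2(1+\beta)-\lambda(z_t),\quad u_t=\frac{\mu_t-\mu_{t-1}}\gamma,\quad p_t^\perp=p_t+\frac{u_tG}g .$$
Suppose that, for some small $r\ge\sqrt\epsilon$,
$$|q_t|=O(r^{-1/2}),\qquad|q_t-q_{t-1}|+|p_t|+|\tilde b_t|=O(r^{1/2}),\qquad|z_t-z_0|=O(r^2).\tag{7}$$
By (1), $w_{t+1}$ and $v_{t+1}$ are $O(\gamma r^{-1/2})$. The right sides of (4) are then $O(\gamma^2/r)=O(\gamma r^{3/2})$, since $\gamma=O(r^{5/2})$. So (4) shows that $x_t+x_{t\pm1}$, $y$ and $v$ are $O(\gamma r^{1/2})$ through time $t+1$.

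Consequently, the errors (5) and the increments of $\tilde w-w$ are $O(\gamma^2)$. The correction $\tilde w-w$ cancels the $x^2$ term in the first line of (4). We obtain
$$\begin{gathered}\Delta^2q_t=-\mu_tq_t+O(\gamma),\qquad u_{t+1}-u_t=\tfrac12g\gamma q_t^2+O(\gamma),\\|p^\perp_{t+1}-p^\perp_t|=O(\gamma),\qquad|\tilde b_{t+1}|\le|\tilde b_t|+O(\gamma).\end{gathered}\tag{8}$$

**Step 2: Linear growth.** Linearize (1) at $z_0$. After removing the sign $(-1)^t$, the top mode has characteristic polynomial $\zeta^2-(1+\beta+\epsilon)\zeta+\beta$, with roots $\zeta_\pm=1\pm\sqrt\epsilon(1+o(1))$. For a suitable sign of $e$, its growing part is $\ell_t=\ell_0\zeta_+^t$ with $\ell_0\asymp\epsilon^{3/2}$. Its decaying part is $O(\epsilon^{3/2})$ with increments $O(\epsilon^2)$, and the other modes are $O(\epsilon^2)$.

The response to a unit impulse after $j$ steps is $O((j+1)\zeta_+^j)$. It is $O(\zeta_+^j)$ for sums of consecutive top components, for tangential increments, and for the other normal components. The nonlinearity is $O(|\theta_t-z_0|^2)$. By induction, while $\ell_t\le c\epsilon$, it contributes $O(\ell_t^2/\epsilon)$ to $\theta_t$ and $O(\ell_t^2/\sqrt\epsilon)$ to those three quantities. Passing to the moving frame costs $O(\epsilon^2)$.

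Define $t_0$ by $\ell_{t_0}=\epsilon/\sqrt g$, so that $\gamma t_0\to0$. Rescale
$$\sigma=\sqrt\epsilon(t-t_0),\qquad X=\sqrt g\,\gamma q/\epsilon,\qquad Y=\mu/\epsilon .$$
Take a large fixed $T$, and let primes denote difference quotients in $\sigma$. At $\sigma=-T$, up to errors $O(e^{-2T})+o(1)$, we have $(X,X',Y,Y')=(e^{-T},e^{-T},-1,0)$, while $\epsilon^{-1/4}(p,\tilde b)$ and $\epsilon^{-1}(z-z_0)$ vanish.

**Step 3: The spike.** With $r=\sqrt\epsilon$, (8) is a consistent discretization, of step $\sqrt\epsilon$, of
$$X''=-YX,\qquad Y''=\tfrac12X^2.\tag{9}$$
Consider its solution on the strong unstable manifold of $(X,Y)=(0,-1)$, normalized by $X=e^\sigma+O(e^{2\sigma})$ as $\sigma\to-\infty$. Differentiation shows that $Q:=X'^2+YX^2$ equals $Y'^2$.

The function $Y$ is increasing and convex, so it eventually grows at least linearly. Once $Y\ge1$, we have $Q'=Y'X^2\le QY'/Y$. Hence $Q=O(Y)$ and $X=O(1)$, and the solution is global.

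Set $J=Q/(2\sqrt Y)$ and $k=Y'Y^{-3/2}$. Then $|XX'|\le J$ and
$$\big(J+\tfrac14kXX'\big)'=\tfrac14k'XX' .$$
Since $k\to0$ and $k'=O(Y^{-3/2})$ is integrable, $\log(J+\frac14kXX')$ converges. We define
$$J_*=\lim_{\sigma\to\infty}J(\sigma)\in(0,\infty).$$

Discrete Gronwall estimates show that (7) persists and the scheme converges on bounded $\sigma$-intervals. The largest eigenvalue of (9) at the equilibrium is $1$. So, up to a fixed time, the initial error $O(e^{-2T})$ is amplified by at most $O(e^{3T/2})$. Let $\beta\to1$ and then $T\to\infty$. At every fixed $\sigma$, the variables $(X,X',Y,Y')$ converge to the solution above, and (8) gives
$$|p^\perp|+|\tilde b|=o(\epsilon^{1/4}),\qquad z-z_0=-(\mu+\epsilon)G/g+o(\epsilon).$$

**Step 4: Leaving the threshold.** Fix a large $\sigma_1$, corresponding to step $t_1$. Define $\nu_t>0$ by $\mu_t=2-2\cos\nu_t$, and set
$$Q_t=|q_t-e^{i\nu_t}q_{t-1}|^2=(q_t-q_{t-1})^2+\mu_tq_tq_{t-1},\qquad I_t=\frac{Q_t}{2\sin\nu_t}.$$
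By Step 3, $I_{t_1}\to\kappa^{5/2}J(\sigma_1)/g$ and $u_{t_1}^2\sim gQ_{t_1}$. Also, $\chi:=\gamma\nu_{t_1}^{-5/2}=O(Y(\sigma_1)^{-5/4})$ is small. We claim that, until $\nu_t$ reaches a small constant $\bar\nu$,
$$\tfrac12A\le I_t\le2A,\qquad\tfrac12\le u_t/\sqrt{gQ_t}\le2,\qquad|p_t^\perp|+|\tilde b_t|\le\sqrt{\nu_t}.\tag{10}$$

Assume (10) up to time $t$. Then $Q\asymp\nu$ and $|p|=O(u)$, so (7) holds with $r=\nu$. Its constants, and those below, are independent of $\sigma_1,\bar\nu,\beta$. Moreover, $\nu_{j+1}-\nu_j\asymp\gamma\nu_j^{-1/2}$ and $\Delta^2\nu_j=O(\gamma^2\nu_j^{-2})$. Comparison with integrals gives
$$\sum_{j=t_1}^t\gamma\nu_j^{c-3/2}=O(\nu_t^c)\quad\big(c=1,\tfrac32,2\big),\qquad\sum_{j=t_1}^t\gamma^2\nu_j^{-4}=O(\chi).$$
We now improve the three bounds at time $t+1$.

First, (8) gives $|p^\perp|+|\tilde b|=o(\nu^{1/2})+O(\nu^{3/2})$.

Second, we have the identity
$$Q_{j+1}-Q_j=\gamma u_{j+1}q_jq_{j+1}+(q_{j+1}-q_{j-1})(\Delta^2q_j+\mu_jq_j).$$
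By (8), the increments of both $Q$ and $u^2/g$ equal $\gamma u_{j+1}q_j^2+O(\gamma\nu_j^{1/2})$. Thus $u^2/g-Q=o(\nu)+O(\nu^2)$.

Third, let $\phi_j=(\sin\nu_j)^{-1/2}\exp\big(\frac i2\sum_{l=t_1}^j(\nu_l+\nu_{l-1})\big)$. With $d_\pm=\nu_{j\pm1}-\nu_j$, Taylor expansion gives
$$\phi_{j\pm1}/\phi_j=e^{\pm i\nu_j}-\frac{d_\pm}{2\sin\nu_j}+O(d_\pm^2/\nu_j^2).$$
Therefore $\Delta^2\phi_j+\mu_j\phi_j=O(\gamma^2\nu_j^{-7/2})$. The Wronskian $W_j=q_j\phi_{j-1}-q_{j-1}\phi_j$ satisfies $|W_j|^2=2I_j(1+O(\chi))$ and
$$W_{j+1}-W_j=\phi_j\Delta^2q_j-q_j\Delta^2\phi_j=O(\gamma\nu_j^{-1/2}+\gamma^2\nu_j^{-4}).$$
Hence $I_{t+1}=I_{t_1}+O(\nu_t+\chi)$. For large $\sigma_1$ and small $\bar\nu$, the three estimates close the induction.

Finally, $\gamma(t-t_1)\asymp\nu_t^{3/2}-\nu_{t_1}^{3/2}$ and $\gamma t_1\to0$, so $\nu_t\asymp s^{2/3}$ up to $o(1)$. For $s$ bounded away from zero, $I_t$, $\tilde b_t$ and $\nu_t$ differ from $|a_t|^2$, $b_t$ and $\pi-\omega(z_t)$ by $o(1)$. The remaining error $O(\chi+|J(\sigma_1)-J_*|)$ is arbitrarily small, since $\sigma_1$ is arbitrary. Throughout, $|w_t|=O(\gamma\epsilon^{-1/4})=O(\epsilon)$. ∎

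### B.5 Proof of Lemma B.4

The statement is local in time, so one frame suffices. Here $v$ and $w$ are $O(\gamma)$. Up to $O(\gamma^2)$, we have $v_{t+1}=v_t$, and $x_{t\pm1}$ is linear in $a_t,\bar a_t$. Also,
$$x_t^2=\gamma^2\,\frac{|a_t|^2-\operatorname{Re}(e^{2i\omega_t}a_t^2)}{\sin\omega_t}.\tag{11}$$
By (4), each variable $f\in\{p,a,b\}$ obeys a recursion
$$f_{t+1}=U_tf_t+\gamma\sum_{j+l\le2}c_{jl}(z_t,p_t)\,a_t^j\bar a_t^l+O(\gamma|b_t|)+O(\gamma^2),$$
with uniformly smooth coefficients. Here $U_t=U+O(\gamma)$, where $U=1,e^{i\omega_t},e^{i\Omega_t}$, respectively. This proves the bound on the increments. We record the structure of the three recursions.

- For $p$, we have $U_t=\beta$. By (11), the terms with $j=l$ sum to $\mathrm{II}(p,p)-|a|^2\nabla\omega+o(1)$, where $\mathrm{II}$ is the second fundamental form of $M$.
- For $b$, we have $U_t=\sqrt\beta e^{i\Omega_t}$. By (5), the term $O(\gamma|b_t|)$ is at most a constant times $\gamma(|p|+|w|/\gamma)|b_t|$, with a constant uniform over $K$.
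- For $a$, the real-linear change $(x_t,x_{t-1})\mapsto a_t$ has constant determinant. So the linear part of (4) is $a\mapsto U_ta+U_t'\bar a$, with $U_t'=O(\gamma)$ and $|U_t|^2-|U_t'|^2=\beta$. Hence $|U_t|^2=\beta+O(\gamma^2)$. Since $\langle e(z_t),e(z_{t\pm1})\rangle=1+O(|v|^2)$, there is no further term linear in $a$, that is, $c_{10}=0$.

Let $k=j-l$. Off $\Gamma$, the operator $e^{ik\omega}-U$ is invertible for $p$ when $k\ne0$, for $a$ when $k\ne1$, and for $b$ always. Indeed, $0<\omega^{(i)}<\omega<\pi$ for $i\ge2$, so invertibility can only fail at $k=-2$, and this defines $\Gamma$.

Take a smooth cutoff $0\le\psi\le1$ that vanishes near $\Gamma$. For each of these terms, subtract
$$\gamma\,\psi(z_t)(e^{ik\omega_t}-U)^{-1}c_{jl}\,a_t^j\bar a_t^l$$
from $f_t$. This changes $f_t$ by $O(\gamma)$. Since $a_{t+1}=e^{i\omega_t}a_t+O(\gamma)$, its effect on the recursion is to multiply that term by $1-\psi$, up to $O(\gamma^2)$.

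Sum the resulting recursions for $p$, $|a|^2$ and $|b|$ over any subinterval. Letting $\beta\to1$ and then $1-\psi\downarrow\mathbf 1_\Gamma$ yields the integral form of (6). ∎

## C Missing Proofs for Section 3

Write $r=R-\tau$. Along (3), the energy $\mathcal E=\frac12|\dot z|^2+\omega$ satisfies $\dot{\mathcal E}=-|\dot z|^2/r$.

**Lemma C.1.** *For every $c_1>0$ there is $c_0>0$ with the following property. If $\int|\dot z|^2\le c_0$ over a unit interval on which $r\ge1$, then $|\nabla\lambda(z)|\le c_1$ throughout that interval.*

*Proof.* Suppose that $|\nabla\lambda(\hat z)|>c_1$ at a point $\hat z$ of the path. The path stays within $\sqrt{c_0}$ of $\hat z$. Choose times in the first and last thirds of the interval at which $|\dot z|^2\le3c_0$. Between them, integrate the inner product of $\nabla\lambda(\hat z)$ with
$$\ddot z=\mathrm{II}(\dot z,\dot z)-\dot z/r-\nabla\lambda/(2\sin\omega).$$
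For small $c_0$, the last term contributes at least $c_1^2/12$ in absolute value. All other terms contribute $O(\sqrt{c_0})$, a contradiction. ∎

### C.1 Proof of Theorem 3.1

Fix $h$ with $2\arcsin\sqrt{S_1/S_0}<h<\pi$. There is $c>0$ such that $\int|\dot z|^2\ge c$ on every unit interval where $\mathcal E\ge h$ and $r\ge1$. Otherwise $\omega\ge h-c/2$ at some time. For small $c$, $|\nabla\lambda|$ is bounded below on that set, contradicting Lemma C.1. Hence, for $\tau\le R-1$,
$$\mathcal E(\tau)\le\max\Big\{h,\ \pi-c\sum_{0\le j\le\tau-1}\frac1{R-j}\Big\}.\tag{12}$$
At $\tau=R-1$ the sum diverges with $R$. So $\omega(z(\infty))\le h$ for large $R$. Since $R\asymp\kappa^{5/4}$ uniformly on $\Sigma$, the first claim follows, and Theorem 2.1 gives the second. ∎

### C.2 Proof of Theorem 3.2

**Step 1: The nudged equation.** The nudges add to (2) the tangential projection of the force $\delta\kappa^{5/2}\xi_i$, each for a time $\ell\kappa^{-5/4}$. In the variables of (3), the force is a factor of order $\delta$ times $\xi_i$, and the duration is of order $\delta$. By (12), for large $R$ we have $\mathcal E\le\pi-c$ when the nudges begin. They change $\mathcal E$ by $O(\delta^2)$. For small $\delta$, the path therefore remains in a fixed compact subset of $K^\circ$ from then on.

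The proof of Theorem 2.1 extends to this equation. In Appendix B.5 the force is a term with $j=l=0$, so it survives only in the recursion for $p$.

For Lemma B.2, fix the forces and the switching times in shifted time. The equation is still Hamiltonian, so the family indexed by $\alpha$ is still Lagrangian. It is analytic on each time piece, up to the switching times. Appendix B.3 therefore applies once we add the switching times to the constant functions $s_i$. For fixed $\alpha$, the start, duration and forces have a joint density. By Fubini's theorem, for almost every $(z_0,\kappa)$, almost surely $\theta_\infty$ tends to the endpoint of the nudged equation.

**Step 2: A density bound.** Fix $s_*$, $\ell$, and the components of $\xi_1,\xi_2$ normal to $M$ at $z(s_*)$. Consider the map from their tangential components to the state $(z,\dot z)$ after the nudges. Divide its two rows by suitable factors of order $\delta^3$ and $\delta^2$. By the variational equation, its derivative in normal coordinates is then
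$$\begin{pmatrix}\frac32I&\frac12I\\I&I\end{pmatrix}+O(\delta+1/R).$$
The map is thus injective on its convex domain, with Jacobian bounded below. So the state has density at most $C_\delta$ with respect to Liouville measure, uniformly in $R$ and $z_0$. The vector field of (3) has divergence $-m/r$, so at later times the density is at most $C_\delta(R/r)^m$.

**Step 3: Long visits to saddles are rare.** Choose small balls with disjoint closures around the states $(\hat z,0)$ with $\hat z$ critical. Isolated local minimizers are strict and $\mathcal E$ decreases. We may therefore assume that a path entering the ball of a local minimizer stays within $\vartheta$ of it forever.

At a saddle, the frictionless linearization $\mathcal A$ has a positive eigenvalue. Choose a smaller $c>0$ such that $\mathcal A-cI$ is hyperbolic. Combining Lyapunov forms on its stable and unstable subspaces gives a quadratic form $\mathcal Q$ that is positive on the corresponding eigenvector and has positive definite derivative along $\mathcal A-cI$.

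If the ball and the friction are small, the difference of any two solutions in the ball satisfies $\dot{\mathcal Q}\ge2c\mathcal Q$. So two initial states that differ along this eigenvector, and both stay in the ball for time $T$, are within $Ce^{-cT}$ of each other. By Fubini's theorem, the states that stay for time $T$ have volume $O(e^{-cT})$.

**Step 4: A quiet window.** Let $r_0=R/4$, which comes after the nudges. While $r_j\ge\sqrt R$, define consecutive windows by
$$r_{j+1}=r_j-T_j,\qquad T_j=\lceil C_1(1+\log(R/r_j))\rceil .$$
By Steps 2 and 3, window $j$ is spent in a single saddle ball with probability $O(C_\delta(R/r_j)^me^{-cT_j})$. We fix $C_1$ so that this is at most $\vartheta/2$.

Call a window *quiet* if $\int|\dot z|^2\le c_0$ over it. The acceleration is bounded, so $|\dot z|$ is uniformly small on such a window. By Lemma C.1, for small $c_0$ a quiet window is spent in a single ball. Any other window dissipates energy at least $c_0/r_j$. Hence
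$$\sum_j\frac{c_0}{r_j}\,\mathbb P(\text{window }j\text{ is not quiet})\le\pi .$$
On the other hand,
$$\sum_j\frac1{r_j}\ge c\int_{\sqrt R}^{R/4}\frac{dr}{r(1+\log(R/r))}\to\infty .$$
For large $R$, some window is therefore quiet with probability at least $1-\vartheta/2$. With probability at least $1-\vartheta$, it is spent in the ball of a local minimizer. ∎

## D Missing Proofs for Section 4

### D.1 Proof of Theorem 4.1(a)

**Geometry.** For almost every $(X,y)$, $X$ has rank $n$ and $y$ is not in the span of fewer than $n$ columns. At every interpolator, the columns with $w_i\ne0$ then span $\mathbb R^n$. So the Jacobian of the residual has full rank, which gives Assumption 1(1). The sublevel sets of $S$ are compact, since $\Phi(\rho)\ge\rho_i|x_i|^2$. No component of $M$ is bounded, since $u_i^2$ and $v_i^2$ can be increased together. Hence $\Sigma\neq\emptyset$.

For nonzero $\rho\geq0$, apply Perron's theorem to the positive matrix $(\sqrt{\rho_i\rho_j}\langle x_i,x_j\rangle)$ on the support of $\rho$. It shows that the eigenvalue $\Phi(\rho)$ is simple, and that its unit eigenvector $a$ is a nonnegative combination of the columns. Thus $c_i:=\partial_i\Phi(\rho)=\langle a,x_i\rangle^2>0$ for every $i$. Moreover,
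$$\Phi(\rho')\ge\sum_ic_i\rho_i'\quad\text{for all }\rho'\geq0,\text{ with equality at }\rho'=\rho.\tag{13}$$

**Critical points.** At a critical point of $S$ there is a multiplier $\ell\in\mathbb R^n$ with
$$(c_i-\langle x_i,\ell\rangle)u_i=0,\qquad(c_i+\langle x_i,\ell\rangle)v_i=0 .$$
So $u_iv_i=0$ and $\Phi(|w|)=\langle\ell,y\rangle$. If $|\langle x_i,\ell\rangle|\le c_i$ for all $i$, then every interpolator $w'$ satisfies $\sum_ic_i|w_i'|\ge\langle\ell,y\rangle$. By (13), the point is a global minimizer of $S$, and $w$ solves the convex program.

Otherwise, say $\langle x_i,\ell\rangle>c_i$; the other sign is symmetric. Then $u_i=0$ and the direction $\partial_{u_i}$ is tangent to $M$. The Lagrangian has second derivative $2(c_i-\langle x_i,\ell\rangle)<0$ along it, so the point is a strict saddle.

**Finiteness.** Fix a sign pattern $\varsigma\in\{-1,0,1\}^d$. Let $\mathcal P$ be the set of $\rho\ge0$ supported in $\operatorname{supp}\varsigma$ with $X(\varsigma\odot\rho)=y$. By (13), a critical point with this pattern has $|w|$ minimizing $\Phi$ on $\mathcal P$. We show that this minimizer is generically unique.

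Rescaling the columns by $t\in(0,\infty)^d$ turns the problem into $V(t)=\min_{\rho\in\mathcal P}\Phi(t\odot\rho)$. The function $V$ is monotone and homogeneous, hence locally Lipschitz and differentiable almost everywhere. Where it is differentiable, each minimizer satisfies $\partial_iV=\rho_ic_i(t\odot\rho)$.

Any two minimizers share the top eigenvector of their midpoint, by (13). They therefore have the same $c_i$, and so they coincide. By Fubini's theorem, there are finitely many critical points for almost every $(X,y)$. The solution set of the convex program is then finite and convex, so it is a single point. ∎

### D.2 Proof of Theorem 4.1(b)

Put $\bar c=2n(\mu^2+\sigma^2)$ and $b=16(1+\sigma^2/\mu^2)^2$. We use two standard facts (Foucart and Rauhut, 2013, Chapters 6 and 9) about a standard Gaussian $n'\times d'$ matrix with $n'\le d'$.

- If $n'\ge C_bk\log d'$, then with probability at least $1-2e^{-c_bn'}$, every kernel vector satisfies $\|h_J\|_1\le\|h_{J^c}\|_1/(2b)$ for all $|J|\le k$.
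- Its least singular value is at least $\sqrt{d'}-\sqrt{n'}-t$ with probability at least $1-e^{-t^2/2}$.

Projecting away the all-ones vector on either side of $X$ leaves a centered Gaussian matrix. Projection on the left enlarges the kernel, and projection on the right decreases $XX^\top$. So, with probability at least $1-Ce^{-cn}$, the first fact applies to $\ker X$, and $\sigma_{\min}(X)\ge c\sqrt d$. By Bernstein's inequality, we may also assume that $n\mu^2/2\le\langle x_i,x_j\rangle\le\bar c$ for all $i,j$. Since $(X,y)$ has a density, part (a) applies almost surely on this event.

At $\rho=|w_\star|$, write $a=\sum_j\alpha_jx_j$ with $\alpha_j\geq0$. Since $|a|=1$, we have $\sum_j\alpha_j\ge\bar c^{-1/2}$, and therefore $\bar c/b\le c_i\le\bar c$. With $J=\operatorname{supp}w_\star$, (13) gives, for $h\in\ker X$,
$$\Phi(|w_\star+h|)-\Phi(|w_\star|)\ge\frac{\bar c}b\|h_{J^c}\|_1-\bar c\|h_J\|_1\ge\frac{\bar c}{4b}\|h\|_1 .$$
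Take $f=X^+\zeta$ and $h=\hat w-w_\star-f$. The function $\Phi(|\cdot|)$ is $\bar c$-Lipschitz in $\ell_1$, and $w_\star+f$ is feasible. Hence the left side is at most $2\bar c\|f\|_1$. We conclude that
$$\|\hat w-w_\star\|_1\le(8b+1)\|f\|_1\le\frac{(8b+1)\sqrt d}{\sigma_{\min}(X)}\|\zeta\|_2\le C\|\zeta\|_2 .\qquad∎$$
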